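# A short proof of the consistency of the φ-divergence spike-triggered estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Paninski (2003) showed that the stimulus subspace of a linear–nonlinear (LN) neuron can be recovered by maximizing a kernel estimate of a φ-divergence, with no symmetry assumption on the stimuli and no smoothness assumption on the neuron. We give a short, elementary proof. For Paninski's choice of φ, the estimator is exactly a least-squares fit to jittered data. A union bound shows that this fit predicts well, and a one-line shift inequality shows that a wrong subspace cannot. The population divergence plays no part, and no empirical-process theory is needed. A brief addition covers every other φ. We obtain almost sure convergence for every kernel density, under a bandwidth condition weaker than the original one.

## 1. Introduction

Which features of a high-dimensional stimulus does a neuron respond to? In the LN model, the answer is a subspace. The probability of a spike given the stimulus $x\in\mathbb R^d$ is

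$$p(\text{spike}\mid x)=F(x)\equiv f(Kx), \tag{1}$$

where $K$ projects onto $m$ dimensions and $f$ is an unknown $[0,1]$-valued function. Spike-triggered averages and covariances can miss this subspace unless the stimulus distribution has special symmetries. Paninski (2003) therefore proposed choosing the projection on which the spikes depend most strongly, as measured by a φ-divergence. Sharpee *et al* (2004) independently proposed an information-based criterion. The central result of Paninski's paper, its theorem 5, is that the kernel version of this estimator is consistent. That theorem is our subject.

The original proof, which is given in outline, follows the standard scheme for M-estimators. It needs four facts about the population divergence $M(V)$ of a candidate projection $V$:

1. $M$ has a unique maximum, by the equality case of the data-processing inequality.
2. $M$ is continuous in $V$.
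3. The kernel-smoothed version of $M$ converges to $M$ uniformly.
4. The sample criterion is uniformly close to the smoothed one, by Vapnik–Chervonenkis inequalities.

Each of the last three concerns a ratio of densities, and the hypotheses do not make these densities continuous, bounded, or bounded away from zero. Related criteria have since been studied in statistics (Yin and Cook 2005; see also Fukumizu *et al* 2009, who prove consistency of a different estimator under continuity assumptions). We know of no other proof of Paninski's theorem under its own hypotheses.

We bypass all four facts by comparing the prediction errors of just two models, the fitted one and the true one. Apart from basic measure theory and probability, the only tools are Hoeffding's inequality and the continuity of translation in $L^1$.

Several ingredients are borrowed. Sharpee (2008) related the order-two divergence to least squares, and Williamson *et al* (2015) gave the analogous exact identity between histogram information and likelihood. The link between kernel regression and training on noisy inputs appears in Koistinen and Holmström (1991). Our lemma 2 adds a net of projections to Devroye's (1983) reduction of kernel estimates to multinomial counts. Passing from convergence of a fitted function to convergence of its index is familiar for monotone $f$ (Balabdaoui *et al* 2016), and our shift inequality is a two-point overlap bound of the kind associated with Le Cam. Our contribution is to combine these ideas so that no regularity of $f$, the stimulus density or the kernel is needed.

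## 2. Notation; outline

Let $1\le m<d$, and let $\mathcal V$ be the compact set of $m\times d$ matrices with orthonormal rows. In (1), $K\in\mathcal V$ and $f:\mathbb R^m\to[0,1]$. All functions are Borel measurable. The data $(x_i,s_i)_{i\le N}$ are independent copies of $(X,S)$, where $X$ has density $p$, $S\in\{0,1\}$ and $E(S\mid X)=F(X)$. Put $\pi=P(S=1)$.

The error of $V\in\mathcal V$ is the largest canonical angle between the row spaces of $V$ and $K$:

$$\operatorname{Error}(V)\equiv\cos^{-1}\sigma_{\min}(VK^\top).$$

It is continuous in $V$ and vanishes exactly when $\ker V=\ker K$.

We call $f$ *tuned* if there is no $v\ne0$ such that $f(\cdot+cv)=f$ a.e. for every real $c$. By Fubini's theorem, this means that $f$ is not a.e. equal to a function of fewer than $m$ linear forms. For $m=1$ it says just that $f$ is not constant a.e.

The kernel $W$ is any probability density on $\mathbb R^m$. For a deterministic width $a=a_N$, let $W_a(t)=a^{-m}W(t/a)$ and

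$$q_s(t)=\frac1N\sum_{i:\,s_i=s}W_a(t-Vx_i),\qquad q=q_0+q_1,\qquad \hat\pi_s=\int q_s .$$

Given a continuous, strictly convex $\phi:[0,\infty)\to\mathbb R$ with $\phi(1)=0$, the estimator is

$$\hat K\in\operatorname*{argmax}_{V\in\mathcal V}M_N(V),\qquad M_N(V)\equiv\sum_{s=0}^1\int \hat\pi_s\,q\;\phi\Big(\frac{q_s}{\hat\pi_s q}\Big). \tag{2}$$

We take $0/0=0$, and let $\hat K$ be arbitrary if all the $s_i$ agree. The only property of $\hat K$ used to prove consistency is $M_N(\hat K)\ge M_N(K)$.

Smoothing by $W_a$ amounts to adding noise. Let $U$ have density $W$, independently of everything else, and define the *jittered projection*

$$T_V\equiv VX+aU.$$

We write $E$ and $P$ when $(X,S)$ is a fresh draw from the model, and $E_N$ and $P_N$ when it is drawn uniformly from the $N$ data points. In both cases the data, and anything computed from them, are held fixed. Thus $q_s(t)$ is the joint density of $(T_V,S)$ under $P_N$.

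Section 3 states the theorem and the steps of its proof. Section 4 discusses the need for the hypotheses, and section 5 concludes. Complete proofs are in the appendix, where section A.1 alone proves the theorem for Paninski's estimator.

## 3. φ-divergence techniques

**Theorem 1 (Consistency of $\hat K$).** *Suppose that $p>0$ a.e., that $f$ is tuned, and that $a_N\to0$ and $Na_N^m\to\infty$. Then, for every $W$ and $\phi$ as above, $\operatorname{Error}(\hat K)\to0$ almost surely.*

Since the error is bounded, its mean also tends to zero. This is the conclusion $\beta=0$ of Paninski (2003). In the case $m=1$, in which that paper mostly works, its hypothesis is that $a_N$ tends to zero more slowly than $N^{r-1}$ for some $r>0$, which implies ours. For $m>1$, the word 'width' in that hypothesis must be read as the volume $a_N^m$, and 'not constant' as 'tuned'. Section 4 shows that the statement is false without these readings.

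Whitening by a fixed matrix preserves the hypotheses. Positivity of $p$ is needed only for identifiability, and the appendix gives a version for an arbitrary density.

### 3.1. The estimator as a least-squares fit

Take $\phi(t)=t^2-1$, as Paninski does. Substituting $q_s^2/q=q_s-q_0q_1/q$ into (2) gives

$$M_N(V)=1-\frac1{\hat\pi_0\hat\pi_1}\int\frac{q_0q_1}{q}.$$

The integrand is the minimum of $q_0c^2+q_1(1-c)^2$ over $c\in[0,1]$, attained at $c=q_1/q$. Hence

$$M_N(V)=1-\frac1{\hat\pi_0\hat\pi_1}\ \min_{g:\,\mathbb R^m\to[0,1]}E_N\big(S-g(T_V)\big)^2. \tag{3}$$

The factor $\hat\pi_0\hat\pi_1$ does not depend on $V$. So $\hat K$, together with some $\hat g$, minimizes the squared error of predicting spikes from jittered projections. The density ratio has disappeared, and what remains is an average of a function with values in $[0,1]$.

### 3.2. Asymptotics

Although $g$ in (3) is unrestricted, the jitter prevents overfitting.

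**Lemma 2 (No overfitting).** *If $a_N\to0$ and $Na_N^m\to\infty$, then almost surely*

$$\eta_N\equiv\sup_{V,\,b}\big|(E_N-E)\,b(T_V,S)\big|\to0,$$

*where $V$ ranges over $\mathcal V$ and $b$ over all functions $\mathbb R^m\times\{0,1\}\to[0,1]$.*

The reason is that noise of size $a$ hides any rounding much finer than $a$. After rounding, only $e^{o(N)}$ events remain to be checked.

It follows that the fitted model predicts asymptotically as well as the true one. The last step turns this into a statement about subspaces.

**Lemma 3 (Prediction identifies $K$).** *Suppose that $p>0$ a.e. and $f$ is tuned. If $V_N\in\mathcal V$ and $g_N:\mathbb R^m\to[0,1]$ satisfy $E\big(F(X)-g_N(T_{V_N})\big)^2\to0$, then $\operatorname{Error}(V_N)\to0$.*

A predictor based on $V$ gives the same answer at $x$ and $x+y$ whenever $Vy=0$. If the neuron distinguishes these two stimuli, the predictor must be wrong at one of them.

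## 4. Necessity of the conditions

If $f$ is not tuned, then $F$ depends on $x$ only through a subspace of dimension less than $m$. Every $m$-dimensional subspace containing that one yields the same distribution of the data, so no estimator can be consistent for all of them. An example with non-constant $f$ is $d=3$, $m=2$, $f(t_1,t_2)=1\{t_1>0\}$.

The condition $Na_N^m\to\infty$ cannot be weakened to a positive lower bound.

**Proposition 4 (Inconsistency at $Na_N^m=1$).** *Let $m\ge1$, $d=m+1$, $\phi(t)=t^2-1$ and $a_N=N^{-1/m}$. Let $W$ be the indicator of the centred ball of unit volume. There are a smooth, positive, white density $p$ and a smooth tuned $f$ such that $\liminf\operatorname{Error}(\hat K)>0$ almost surely, whichever maximizer is chosen.*

For every $m\ge2$, this width tends to zero more slowly than $N^{-3/4}$. The original bandwidth condition must therefore be imposed on the volume of the kernel, and not on its diameter. Proposition 4 is not used in the proof of theorem 1.

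## 5. Conclusion and directions for future work

The consistency of the kernel φ-divergence estimator follows from a least-squares identity, a union bound and a shift inequality. We have not treated the histogram or jackknifed variants, or rates of convergence. Inequalities (4) and (5) below hold at finite $N$, so they may be a useful starting point for rates under assumptions on $f$ and $p$.

## Appendix A. Proofs

We use two standard facts.

**(H)** If $A$ is a fixed event, then $|P_N(A)-P(A)|>\epsilon$ has probability at most $2e^{-2N\epsilon^2}$ (Hoeffding 1963).

**(C)** If $h$ is integrable, then $y\mapsto h(\cdot+y)$ is continuous in $L^1$. Consequently, if $h$ is bounded and $\rho$ is a density, the same map is continuous in $L^1(\rho\,\mathrm dx)$. (For the consequence, approximate $\rho$ in $L^1$ by a bounded function of compact support.)

### A.1. The main argument

*No overfitting (lemma 2).* Fix $\epsilon>0$ and choose $R>0$ with $P(|X|>R)\le\epsilon$. By (C), choose $\delta>0$ with $\|W(\cdot+v)-W\|_1\le\epsilon$ for $|v|\le2\delta$. Given $b$, integrate out the jitter:

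$$h(t,s)\equiv\int b(t+au,s)\,W(u)\,\mathrm du .$$

Then $0\le h\le1$, and $|h(t,s)-h(t',s)|\le\epsilon$ whenever $|t-t'|\le2a\delta$.

Take an $a\delta$-net $Z$ of the ball of radius $R$ in $\mathbb R^m$, and an $(a\delta/R)$-net $\mathcal V'\subset\mathcal V$ in operator norm, with $|Z|=O(a^{-m})$ and $|\mathcal V'|=O(a^{-md})$. Let $[t]$ be the point of $Z$ nearest to $t$, with ties broken in a fixed order. For each $V$ there is $V'\in\mathcal V'$ such that $|Vx-[V'x]|\le2a\delta$ for all $|x|\le R$. Therefore

$$
\begin{aligned}
|(E_N-E)\,b(T_V,S)|&=|(E_N-E)\,h(VX,S)|\\
&\le|(E_N-E)\,h([V'X],S)|+2\epsilon+P_N(|X|>R)+P(|X|>R).
\end{aligned}
$$

The first term in the last line is the absolute value of a linear form in the $2|Z|$ numbers $h(z,s)\in[0,1]$. It is largest when each of them is $0$ or $1$, so it is at most

$$\max_{V'\in\mathcal V',\ A\subset Z\times\{0,1\}}\big|(P_N-P)\{([V'X],S)\in A\}\big|.$$

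Since $a^{-m}=o(N)$, this is a maximum over $|\mathcal V'|\,4^{|Z|}=e^{o(N)}$ fixed events. By (H), it exceeds $\epsilon$ with probability at most $e^{o(N)-2N\epsilon^2}$, which is summable. The Borel–Cantelli lemma, and the strong law for $P_N(|X|>R)$, give $\limsup\eta_N\le5\epsilon$ almost surely. Let $\epsilon\to0$ along a sequence. □

*Prediction identifies $K$ (lemma 3).* Define

$$\Delta(y)\equiv\int\big(F(x+y)-F(x)\big)^2\min\{p(x),\,p(x+y)\}\,\mathrm dx .$$

This function is continuous by (C), because

$$|\Delta(y)-\Delta(y')|\le2E|F(X+y)-F(X+y')|+\|p(\cdot+y)-p(\cdot+y')\|_1 .$$

Suppose $Vy=0$. For fixed $g$ and $u$, the function $G(x)=g(Vx+au)$ satisfies $G(x+y)=G(x)$, so

$$\big(F(x+y)-F(x)\big)^2\le2\,(F-G)^2(x+y)+2\,(F-G)^2(x).$$

Multiply by the minimum, bounding it by $p(x+y)$ in the first term on the right and by $p(x)$ in the second. Integrating against $\mathrm dx\,W(u)\,\mathrm du$ gives the *shift inequality*

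$$\Delta(y)\le4\,E\big(F(X)-g(T_V)\big)^2\qquad\text{whenever }Vy=0. \tag{4}$$

Now let $V_N\to V$ along a subsequence, and let $y\in\ker V$. The vectors $y_N=y-V_N^\top V_Ny$ lie in $\ker V_N$ and tend to $y$. By (4), $\Delta(y)=\lim\Delta(y_N)=0$.

Since $p>0$ a.e., it follows that $f(\cdot+Ky)=f$ a.e. The same holds for every multiple of $y$, and $f$ is tuned, so $Ky=0$. Thus $\ker V\subset\ker K$, and the two have the same dimension. Every limit point of $(V_N)$ in the compact set $\mathcal V$ therefore has error zero. □

*Consistency (theorem 1) for $\phi(t)=t^2-1$.* The hypotheses give $0<\pi<1$. Fix a data sequence for which $\hat\pi_1\to\pi$ and $\eta_N\to0$. Almost every sequence has these properties. For large $N$, (3) supplies a function $\hat g$ with

$$E_N\big(S-\hat g(T_{\hat K})\big)^2\le E_N\big(S-f(T_K)\big)^2 .$$

Replace $E_N$ by $E$ on both sides, at a total cost of $2\eta_N$. Then subtract $E(S-F(X))^2$. Since $E(S\mid X,U)=F(X)$, the result is

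$$E\big(F(X)-\hat g(T_{\hat K})\big)^2\le E\big(f(KX)-f(KX+aU)\big)^2+2\eta_N. \tag{5}$$

As $KX$ has a density, the right-hand side tends to zero by (C) and dominated convergence in $U$. Lemma 3 completes the proof. □

### A.2. Other divergences and densities

*Consistency (theorem 1) for general $\phi$.* Fix a data sequence as above. We again verify the hypothesis of lemma 3. The function

$$\psi(c)\equiv\pi\,\phi\Big(\frac c\pi\Big)+(1-\pi)\,\phi\Big(\frac{1-c}{1-\pi}\Big)$$

is continuous and strictly convex on $[0,1]$. Its analogue $\hat\psi$, with $\hat\pi_1$ in place of $\pi$, converges to it uniformly. Consider the two $[0,1]$-valued functions of $T_V$

$$\hat Y_V\equiv(q_1/q)(T_V)=E_N(S\mid T_V),\qquad Y_V\equiv E(S\mid T_V)=E(F(X)\mid T_V).$$

The variable $b=(S-\hat Y_V)(Y_V-\hat Y_V)$ is a function of $(T_V,S)$ with values in $[-1,1]$. It satisfies $E_Nb=0$ and $Eb=E(Y_V-\hat Y_V)^2$, so $E(Y_V-\hat Y_V)^2\le2\eta_N$. By (2), lemma 2 and the uniform continuity of $\psi$, we have, uniformly in $V$,

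$$M_N(V)=E_N\hat\psi(\hat Y_V)=E\psi(\hat Y_V)+o(1)=E\psi(Y_V)+o(1).$$

Write $F=F(X)$ and $Y=Y_{\hat K}$. Conditional expectation minimizes squared error, so $E(F-Y_K)^2\le E(F-f(T_K))^2\to0$, as in (5). Hence $M_N(\hat K)\ge M_N(K)$ gives $E\psi(Y)\ge E\psi(F)-o(1)$.

Jensen's inequality, conditional on $T_{\hat K}$, gives $E\psi\big(\frac{F+Y}2\big)\ge E\psi(Y)$. Therefore

$$E\Big[\psi(F)+\psi(Y)-2\psi\Big(\frac{F+Y}2\Big)\Big]\le E\psi(F)-E\psi(Y)\le o(1).$$

The bracket is nonnegative. By strict convexity and compactness, for each $\epsilon>0$ it is bounded below by a positive constant wherever $|F-Y|\ge\epsilon$. Thus $F-Y\to0$ in $P$-probability, and hence in mean square. Lemma 3 applies. □

*Arbitrary densities.* Let $p$ be any density, and assume only $0<\pi<1$ about $f$. The arguments above still show that, almost surely, every limit point $V$ of $\hat K$ has $\Delta=0$ on $\ker V$. Integrate $\Delta$ over $\ker V$ and apply Fubini's theorem. For a.e. $t$, the function $F$ then takes equal values at a.e. pair of points of the fibre $\{x:Vx=t,\ p(x)>0\}$. So $F(X)$ is almost surely a function of $VX$. Consequently $\hat K$ is consistent whenever the row space of $K$ is the only $m$-dimensional subspace with this property. □

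### A.3. Necessity

*Inconsistency at $Na_N^m=1$ (proposition 4).* Let $p_V$ be the density of $VX$, and put

$$H(V)\equiv\int(p_V-1+e^{-p_V})=1-\int(1-e^{-p_V}).$$

Give $X$ independent coordinates. The first $m$ are standard normal, and the last has law $(1-\delta)\mathcal N(0,\delta^2)+\delta\mathcal N(0,\sigma^2)$, with $\sigma$ chosen to make its variance one. Let $V_0$ select the first $m$ coordinates and $K$ the last $m$.

Then $H(V_0)<1$ does not depend on $\delta$. On the other hand, $1-H(K)\le\int\min\{1,p_K\}=O(\delta^{1/2})$, by applying $\min\{1,u+v\}\le\sqrt u+v$ to the two mixture components. Fix $\delta,\epsilon>0$ with $H(K)>H(V_0)+4\epsilon^2$, and set $f(t)=\frac12+\epsilon e^{-|t|^2}$.

Each $p_V$ is a mixture of two Gaussians whose covariance eigenvalues lie in a fixed compact subset of $(0,\infty)$. Hence $H$ is continuous, the $p_V$ are uniformly bounded, and $p_V^*\equiv W_a*p_V\to p_V$ in $L^1$ uniformly in $V$.

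By section 3.1, $\hat K$ minimizes $L_N(V)\equiv\int q_0q_1/q$. We compute its mean $\mathbb EL_N$ over the data, following the bias calculation of Paninski (2003). As $Na^m=1$, $q(t)$ counts the projected points in a ball about $t$, and is binomial with parameters $N$ and $p_V^*(t)/N$. Given $q(t)=n$, the count $q_1(t)$ is binomial with parameters $n$ and some $\gamma$ within $\epsilon$ of $\frac12$. So $q_0q_1/q$ has conditional mean $\gamma(1-\gamma)(n-1)_+$. Moreover,

$$\int\mathbb E(q-1)_+=\int\big(p_V^*-1+(1-p_V^*/N)^N\big)\to H(V)$$

uniformly in $V$, because $|(1-u/N)^N-e^{-u}|\le u^2/N$ for $0\le u\le N$. Thus, uniformly in $V$,

$$H(V)-4\epsilon^2-o(1)\le4\,\mathbb EL_N(V)\le H(V)+o(1). \tag{6}$$

The function $uv/(u+v)$ is nondecreasing and 1-Lipschitz in each argument, so replacing one data point changes $L_N(V)$ by at most $1/N$. A function of $N$ independent variables with this property deviates from its mean by more than $\tau$ with probability at most $2e^{-2N\tau^2}$ (McDiarmid 1989). Also, for this kernel,

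$$|L_N(V)-L_N(V')|\le Ca^{-1}\|V-V'\|\,E_N|X|.$$

A union bound over an $N^{-2}$-net of $\mathcal V$, which has polynomial size, now gives $\sup_V|L_N-\mathbb EL_N|\to0$ almost surely. Combining this with (6) and $L_N(\hat K)\le L_N(V_0)$, we obtain

$$\limsup H(\hat K)\le H(V_0)+4\epsilon^2<H(K).$$

Since $H$ is continuous and depends only on the row space, $\liminf\operatorname{Error}(\hat K)>0$. □
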